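# Shuffling without Coins: Polynomial Learnability from Unordered Samples

Claude

*Autonomous unpublished manuscript*

In this paper we ask whether a deterministic algorithm that receives a random sample as a multiset can recover from it an ordered random sample together with independent fair coins. We show that it can, in polynomial time and for every distribution, once the multiset has somewhat more distinct elements than the number of examples and coins requested. On real domains distinct elements do not suffice, and label changes in the sorted sample take their place. Both conditions are optimal up to logarithmic factors. We then determine when a learning algorithm can give up both its coins and the order of its examples. For prediction it always can, even with arbitrary label noise. For a prescribed Boolean hypothesis space it can exactly when $k$ examples can be fitted efficiently with logarithmically many coins per example. This holds for all learnable classes if and only if promise-BPP equals promise-P.

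## 1. INTRODUCTION

A learning algorithm in the model of Valiant (1984) has two sources of randomness, its coins and its examples. Haussler, Kearns, Littlestone, and Warmuth (1991) proved that, under a mild condition on the hypothesis space, the coins are redundant: they can be simulated by comparing consecutive examples. The resulting algorithm depends on the order of the data, which carries no information about the target. Conversely, an algorithm with coins can be made indifferent to the order by shuffling its input. So either the coins or the order can be given up. After their Lemma 3.5, Haussler *et al.* remark that it may be impossible to give up both: deterministic and randomized learning might differ if samples were multisets.

We approach this through a question that seems not to have been asked. *Can a multiset be shuffled without coins?* Given the multiset of $M$ independent draws from an unknown distribution, we want a deterministic algorithm to output $m$ of them in some order, followed by $r$ bits. The output should be distributed like $m$ fresh draws and $r$ independent coin flips. Two things stand in the way. By Ramsey's theorem, on a large enough domain no function of the multiset yields even one random bit for all distributions, however diffuse. Also, any bits that we do obtain are determined by the very examples that they must select and be independent of.

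In Section 3 we show that shuffling is nevertheless possible. For $n$-bit strings it suffices that the multiset have about $m+r$ distinct elements, up to powers of $\log M$ and $\log^* n$. For labeled examples over any domain, including $\mathbf R^n$ with unit-cost comparisons, it suffices that the labels change about $m+r$ times when the sample is sorted. Neither condition can be substantially weakened.

Sections 4 and 5 settle the remark of Haussler *et al.* for Boolean domains, and for prediction on all domains. Over the Boolean domain, a learnable class can be learned deterministically from multisets if and only if a hypothesis consistent with $k$ examples can be found efficiently with $O(k\log(2kns))$ coins, where $s$ bounds the size of the target. That hypothesis need not be short or generalize. Hence nothing is lost when the hypotheses are DNF formulas, decision trees, automata, or circuits. For arbitrary hypothesis spaces, the deterministic and randomized multiset models coincide if and only if $\mathrm{prBPP}=\mathrm{prP}$. If the hypothesis space is unrestricted, any algorithm that uses $m$ examples and $r$ coins is matched to within $\varepsilon$, on every distribution of labeled examples, by a deterministic algorithm that sees a multiset of $\tilde O((m+r)/\varepsilon^2)$ examples.

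The extractors of von Neumann (1951) and Elias (1972), and their use for derandomization by Gabizon and Hassidim (2010), take all their randomness from the order of the sample. Varshney and Goyal (2007) study the information that remains in the multiset, for the purpose of compression. Without time bounds, dependence on order can be removed by voting over all permutations; Fulk (1990) removes it for identification in the limit.

The closest technical work concerns extraction from a uniformly random subset of an unknown set (Cohen and Shinkar, 2015; Pudlák and Rödl, 2019, 2024). We use the method of Pudlák and Rödl (2024) of covering the subsets of a set by cubes, and Lemma 3.5 adapts the explicit shift-graph construction in their Section 4. Those papers extract random symbols only. New here are the recovery of a sample that is independent of the extracted bits, the treatment of arbitrary distributions with repeated elements, the use of labels to remove all dependence on the size of the domain, and the consequences for learning.

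## 2. MODELS OF LEARNING FROM UNORDERED SAMPLES

### 2.1. Samples and Learning Algorithms

We follow the notation of Haussler *et al.* (1991). The domain $X_n$ is $\{0,1\}^n$ (the *Boolean domain*) or a Borel subset of $\mathbf R^n$. Its points have encodings of length between $n$ and a polynomial in $n$, in either the uniform or the logarithmic cost model. A target class $\mathbf C$ and a hypothesis space $\mathbf H$ consist of families $C_n,H_n$ of Borel subsets of $X_n$, with representations. We write $C_{n,s}$ for the concepts in $C_n$ of size at most $s$. We always assume that $\mathbf H$ is *polynomially evaluatable*, meaning that membership in a represented hypothesis can be tested in polynomial time. Logarithms are to base 2.

An *example* is a pair $\langle x,a\rangle\in X_n\times\{0,1\}$. Points and examples are ordered lexicographically. A multiset is given to an algorithm as its sorted list $z_1\le\dots\le z_M$, and we call $j$ the *rank* of $z_j$. An *ascent* of a sorted list of examples is a rank $j$ such that $z_j$ has label 0 and $z_{j+1}$ has label 1.

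**DEFINITION 2.1.** The pair $(\mathbf C,\mathbf H)$ belongs to **sequence**(*rand*) if some randomized algorithm has the following properties.

(a) On every nonempty sequence of examples of a concept in $C_n$, and for all coins, it outputs a representation of a member of $H_n$ in time polynomial in the length of its input.

(b) There is a polynomial $p$ such that for all $0<\varepsilon,\delta<1$, all $c\in C_{n,s}$, and all distributions $D$ on $X_n$, if it receives at least $p(1/\varepsilon,1/\delta,n,s)$ independent examples of $c$ drawn from $D$, then with probability at least $1-\delta$ its hypothesis $h$ has *error* $D(h\,\Delta\,c)\le\varepsilon$.

The set **multiset**(*rand*) is defined in the same way, except that the sample is sorted before the algorithm sees it. Restricting to deterministic algorithms gives **sequence**(*det*) and **multiset**(*det*).

The sequence models are the functional models of Haussler *et al.* With coins, a sorted sample can be put in random order up to exponentially small error, so **multiset**(*rand*) = **sequence**(*rand*). For pairs in this set we say that $\mathbf C$ is *polynomially learnable by* $\mathbf H$. By Theorem 3.1 of Haussler *et al.*, such a pair also lies in **sequence**(*det*) if each $H_n$ contains $\emptyset$, $X_n$, and all singletons. They call this condition **regular**$_2$.

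### 2.2. Probabilistic Estimates

*Distance* between distributions means total variation distance, and $\mathcal U_r$ is the uniform distribution on $\{0,1\}^r$. Besides the bounds of Chernoff and Hoeffding, we need a standard estimate for counts modulo $Q$ (compare Kamp and Zuckerman, 2006).

**LEMMA 2.1.** *Let $x_1,\dots,x_k$ be distinct outcomes, each of probability at least $\tau$, and let $\nu_i$ count the occurrences of $x_i$ in $J$ independent trials. For any integer $Q\ge2$, each value of $(\nu_1,\dots,\nu_{k-1})\bmod Q$ has probability within $\exp(-8\tau^2J/Q^2)$ of $Q^{-(k-1)}$.*

*Proof.* Fix a nonzero $\xi\in\mathbf Z_Q^{k-1}$. Let $Y=\xi_j$ if a trial gives $x_j$ with $j<k$, and $Y=0$ otherwise. An independent copy $Y'$ differs from $Y$ with probability at least $2\tau^2$. Since $1-\cos2\pi\theta\ge8\theta^2$ for $|\theta|\le\frac12$,
$$|\mathbf E\,e^{2\pi iY/Q}|^2=\mathbf E\cos\bigl(2\pi(Y-Y')/Q\bigr)\le1-16\tau^2/Q^2 .$$
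Thus every nontrivial Fourier coefficient of the vector of residues has modulus at most $\exp(-8\tau^2J/Q^2)$. Fourier inversion gives the result. ■

## 3. SHUFFLING A MULTISET

**DEFINITION 3.1.** A *shuffler* for an ordered set $Z$ is a deterministic algorithm that takes a multiset $S$ of $M$ elements of $Z$ and integers $m\ge1$, $r\ge0$, and $L\ge\log(2M)$. In time polynomial in $m,r,L$ and the length of $S$, it either *declines* or outputs a sequence of $m$ elements of $S$ and a string of $r$ bits. We require that whenever $S$ consists of $M$ independent draws from a distribution $P$,
$$\Pr[\text{there is an output and it lies in }E]\le(P^m\times\mathcal U_r)(E)+2^{-L}\tag{1}$$
for every event $E\subseteq Z^m\times\{0,1\}^r$.

In particular, the result is within distance $2^{-L}+\Pr[\text{decline}]$ of $P^m\times\mathcal U_r$.

**THEOREM 3.1.** *There is an absolute constant $c_0$ for which the following hold.*

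(a) *There is a shuffler for $\{0,1\}^n$, uniform in $n$, that declines only if $S$ has fewer than $c_0(2+\log^*n)^8L(mL+r)$ distinct elements.*

(b) *There is a shuffler for $X_n\times\{0,1\}$ that declines only if $S$ has fewer than $c_0L(mL+r)$ ascents. Its choices depend only on the labels of the sorted list.*

Both shufflers are built from a *rule*, which assigns to each sorted list of length $M$ a sequence of at most $M$ bits, called *tokens*.

**ALGORITHM SHUFFLE.** The parameters are a rule and a group size $g$. Let $\ell=(m+2)L+r$. Decline if there are fewer than $\ell g$ tokens. Otherwise cut the first $\ell g$ tokens into $\ell$ consecutive groups of size $g$, and let $v\in\{0,1\}^\ell$ list the parities of the groups. Read the first $(m+2)L$ bits of $v$ as an integer modulo $M(M-1)\cdots(M-m+1)$, and decode it as a sequence $I(v)$ of $m$ distinct ranks. Output the elements $z_{I(v)}$ at these ranks and the last $r$ bits $\rho(v)$ of $v$.

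For the analysis we regard $S$ as a random part of a larger sample, in the manner of Vapnik and Chervonenkis (1971). Fix a sorted list $u_1\le\dots\le u_N$. An $M$-subset $T=\{T(1)<\dots<T(M)\}$ of $[N]=\{1,\dots,N\}$ determines the sorted list $z_j=u_{T(j)}$, and hence a sequence of tokens. We look for local changes of $T$ that flip one token and leave the rest of the list in place.

**DEFINITION 3.2.** A *cube of width $d$* is a family of distinct $M$-subsets $T_\sigma$, indexed by $\sigma\in\{0,1\}^k$ for some $k\ge0$, with two properties.

(i) There are disjoint sets of ranks $R_1,\dots,R_k$, each of size at most $d$, such that $z_j$ depends only on $\sigma_i$ for $j\in R_i$. All other $z_j$ are constant on the family.

(ii) The number of tokens is constant. For each $i$ there is a fixed place in the token sequence whose token is $\sigma_i$ plus a constant modulo 2. We call these tokens *free*. All other tokens are constant.

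The cube is *dense* if every $g$ consecutive tokens include at least $L$ free ones. A rule is *$(d,g)$-good*, for given $M$ and $L$, if there is an $N\ge M$ such that, for every sorted list of length $N$, disjoint dense cubes of width $d$ cover all but a fraction $2^{-2L}$ of the $M$-subsets of $[N]$.

The first lemma deals with the dependence between the bits and the examples that they select. Using extracted bits to choose positions in their own source is an idea of Gabizon, Raz, and Shaltiel (2006).

**LEMMA 3.1.** *If the rule is $(d,g)$-good and $g\ge8d\ge8$, then SHUFFLE satisfies (1).*

*Proof.* We may assume $M\ge\ell g$, since otherwise the algorithm always declines. Then $\ell\le M\le2^L$, $dm/M\le\frac18$, and $L\ge2$. Put $\eta=2^{-2L}$.

Let $V$ be uniform on $\{0,1\}^\ell$ and independent of the sample. Then $I(V)$ is within distance $M^m2^{-(m+2)L}\le\eta$ of a uniform sequence of $m$ distinct ranks. Therefore $(z_{I(V)},\rho(V))$ is within distance $\eta$ of $P^m\times\mathcal U_r$. We compare the true output with this one.

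Generate $S$ by sorting $N$ independent draws and choosing a uniform $M$-subset $T$. Fix the $N$ draws, and condition on $T$ lying in a given dense cube with at least $\ell g$ tokens. Then $\sigma$ is uniform. Each group contains a free token, so the string $v(\sigma)$ computed by the algorithm is uniform.

Call a fixed string $v$ *safe* if every group contains a free token whose set $R_i$ is disjoint from $I(v)$. A uniform sequence of $m$ distinct ranks meets each of $L$ given disjoint sets of size at most $d$ with probability at most $(dm/M)^L\le2^{-3L}$. So the fraction of unsafe strings is at most $\ell2^{-3L}+\eta\le2\eta$.

Fix a safe $v$, and condition further on all $\sigma_i$ for which $R_i$ meets $I(v)$. This determines $z_{I(v)}$. Every group still contains an unconditioned free token, so $v(\sigma)$ is still uniform. Hence, on the cube,
$$\Pr[v(\sigma)=v\text{ and }(z_{I(v)},\rho(v))\in E]=2^{-\ell}\Pr[(z_{I(v)},\rho(v))\in E].$$
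Summing over safe $v$ gives
$$\Pr[\text{output}\in E]\le\Pr[(z_{I(V)},\rho(V))\in E]+2\eta .$$
This also holds on cubes with fewer than $\ell g$ tokens, where there is no output. The uncovered subsets contribute at most $\eta$. Averaging over the cubes and the $N$ draws proves (1) with error $4\eta\le2^{-L}$. ■

We will obtain cubes by changing $T$ inside short intervals of $[N]$, called *frames*. A frame in which the change is available is called *active*.

**LEMMA 3.2.** *Let $M<N\le2M$ and $L\ge\log(2M)$. Let $F_1<F_2<\cdots$ be at most $M$ disjoint intervals of $[N]$, where the activity of $F_i$ is determined by $T\cap[\max F_i]$. Suppose that, when each position enters $T$ independently with probability $M/N$, each $F_i$ is active with probability at least $p_0$ given any choices up to the end of the preceding frame. Put $f=\lceil32L/p_0\rceil$. Then for all but a fraction $2^{-2L}$ of the $M$-subsets, every $f$ consecutive frames include at least $L$ active ones.*

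*Proof.* Under independent choices, the number of active frames among $f$ consecutive ones stochastically dominates a binomial variable of mean at least $32L$. By the Chernoff bound it is less than $L$ with probability at most $e^{-4L}$. There are at most $M$ such runs of frames. The most likely value of $|T|$ is $M$, so this value has probability at least $1/(N+1)$. Conditioning on it bounds the exceptional fraction by $M(N+1)e^{-4L}\le2^{-2L}$. ■

**LEMMA 3.3.** *For a sorted list of examples with ascents $j_1<j_2<\cdots$, let the $i$th token be $j_i\bmod2$. This rule is $(5,g)$-good for $g=3(1024L+1)$.*

*Proof.* Take $N=2M$. For every third ascent $p$ of the list $u$ such that $p+3\le N$, form the frame $F=[p-2,p+3]$. Ascents differ by at least 2, so the frames are disjoint and lie in $[N]$.

We define a *core* $F^*\subseteq F$ and two further positions $\alpha,\beta$. Begin with $F^*=\{p,p+1\}$.

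* If one of $p-2,p-1$ has label 0, let $\alpha$ be such a position. Otherwise let $\alpha=p-1$ and add $p-2$ to the core.
* If one of $p+2,p+3$ has label 1, let $\beta$ be such a position. Otherwise let $\beta=p+2$ and add $p+3$ to the core.

The labels of the core spell $01$, $101$, $010$, or $1010$. Adding $\alpha$ doubles the first letter of this word, and adding $\beta$ doubles the last. Thus $F^*\cup\{\alpha\}$ and $F^*\cup\{\beta\}$ spell words of the same length, at most 5, with the same first letter and the same last letter. Each word has exactly one ascent, and the places of these ascents differ by one.

Call $F$ active if $T\cap F$ is one of these two sets. Exchanging one for the other moves one ascent of $z$ by one rank. It changes no other ascent, no element of $z$ outside the frame, and the activity of no frame. So the exchanges partition the $M$-subsets into cubes of width 5.

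Lemma 3.2 applies with $p_0=2/2^6$ and $f=1024L$. It remains to show that a subset $T$ satisfying its conclusion lies in a dense cube. Take $g$ consecutive ascents of $z$, the first being $j'$ and the last $j''$. For each of these ascents $j$, the list $u$ has an ascent in $[T(j),T(j+1))$. Hence $[T(j'),T(j''+1))$ contains at least $g=3(f+1)$ ascents of $u$, including the ascents $p$ of at least $f$ consecutive frames. At least $L$ of these frames are active. In each of them $p=T(j)$ for an ascent $j$ of $z$ with $j'\le j\le j''$, and the token of $j$ is free. ■

For part (a) the strings themselves must stand in for labels. The next lemma is the color reduction of Cole and Vishkin (1986), with an extra symbol for equal neighbors.

**LEMMA 3.4.** *There are $w$ with $1\le w\le\log^*n+O(1)$ and a polynomial-time map $\chi:(\{0,1\}^n)^w\to\{0,1\}^4$ such that $\chi(x_0,\dots,x_{w-1})\ne\chi(x_1,\dots,x_w)$ whenever $x_0,\dots,x_w$ are not all equal.*

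*Proof.* Pad so that $n\ge4$. For strings $x,y$ of a common length $n'$, let $\psi(x,y)$ be a special symbol if $x=y$. Otherwise let it record the first place where they differ and the bit of $x$ there. Then $\psi(x,y)=\psi(y,z)$ only if $x=y=z$. So replacing a nonconstant sequence of at least three strings by the $\psi$-values of its adjacent pairs leaves it nonconstant. The new symbols can be written with $\lceil\log(2n'+1)\rceil$ bits. After $w-1\le\log^*n+O(1)$ rounds the symbols have four bits. Let $\chi$ be the single symbol that these rounds produce from $w$ strings. ■

Put $b=w+1$. For $j\ge1$ with $(j+1)b\le M$, the $j$th *segment* of a sorted list is $(z_{jb+1},\dots,z_{jb+w})$. Its *separators* are $z_{jb}$ and $z_{(j+1)b}$, and it is *live* if they differ.

**LEMMA 3.5.** *Let each live segment $j$, in order, contribute one token, namely bit number $j\bmod4$ of its $\chi$-value. This rule is $(w,g)$-good for an explicit $g$ with $8w\le g=O(b^7L)$. A list with at least $b(K+2)$ distinct elements has at least $K$ tokens.*

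*Proof.* A *step* of a sorted list is a place $p$ whose element differs from the next one. At most $b-1$ steps of $z$ precede rank $b$, and at most $b-1$ lie at or after rank $b\lfloor M/b\rfloor$. Every other step lies between the separators of a live segment, and each segment accounts for at most $b$ steps. This proves the last assertion.

For the first, assume $M\ge b$, since otherwise there are no tokens. Take $N=M+\lceil M/b\rceil$ and $q=1-M/N$. Then
$$1/(2b)\le q\le2/(b+2)\le1/2 .$$
Let $J=17b^5$. For every $J$th step $p$ of $u$ such that $p+b\le N$, form the frame $F=[p-1,p+b]$. The frames are disjoint, and each is immediately preceded by at least $16b^5$ positions that belong to no frame.

By Lemma 3.4, $\chi(u_p,\dots,u_{p+w-1})$ and $\chi(u_{p+1},\dots,u_{p+w})$ differ in some bit $i_F\in\{0,1,2,3\}$. Call $F$ active if

* $T\cap F$ is $F\setminus\{p\}$ or $F\setminus\{p+w\}$, and
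* the rank of $p-1$ in $T$ is congruent to $i_Fb$ modulo $4b$.

In that case positions $p-1$ and $p+b$ hold the separators of a live segment $j\equiv i_F\pmod4$. Exchanging the two possibilities for $T\cap F$ flips the token of this segment. It changes no separator, no element outside the segment, and the activity of no frame. So the exchanges partition the $M$-subsets into cubes of width $w$.

Now let positions enter $T$ independently, and condition on all choices up to the end of the preceding frame. Apply Lemma 2.1 to the intervening positions, with $k=2$, $\tau=1/(2b)$, and $Q=4b$. The number of elements of $T$ before $F$ has the required residue with probability at least $1/(4b)-e^{-2b}\ge1/(8b)$. Independently, $T\cap F$ has the required form with probability
$$2q(1-q)^{b+1}\ge b^{-1}(1+2/b)^{-(b+1)}\ge e^{-3}/b .$$
Lemma 3.2 therefore applies with $p_0=1/(200b^2)$. Set $g=J(f+1)=O(b^7L)$.

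Suppose that $T$ satisfies the conclusion of that lemma, and take $g$ consecutive live segments, the first being $j'$ and the last $j''$. The interval $[T(j'b),T((j''+1)b))$ contains at least $g$ steps of $u$, including the steps $p$ of at least $f$ consecutive frames. At least $L$ of these frames are active. In each of them, $p-1$ and $p+b$ are the positions of consecutive separators, so its segment lies between $j'$ and $j''$ inclusive. That segment is live and its token is free. Hence the cube of $T$ is dense. ■

*Proof of Theorem 3.1.* Run SHUFFLE with the rule of Lemma 3.5 for (a) and that of Lemma 3.3 for (b). Lemma 3.1 gives (1). The first algorithm declines only if there are fewer than $b(\ell g+2)=O(b^8L(mL+r))$ distinct elements. The second declines only if there are fewer than $\ell g=O(L(mL+r))$ ascents. ■

We next show that these conditions are close to necessary, whatever the running time. Parts (b) and (c) use Ramsey's theorem as in Yao (1981) and Cohen and Shinkar (2015).

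**THEOREM 3.2.** *Let $\Psi$ be any function from multisets of size $M$ to $Z^m\times\{0,1\}^r$. Say that $\Psi$ serves $P$ if its value on a sample from $P$ is within distance $\frac14$ of $P^m\times\mathcal U_r$.*

(a) *If $\Psi$ serves a uniform distribution on $k$ points, then $m\log k+r\le k\log(M+1)+1$.*

(b) *If $Z=\{0,1\}^n$, $r\ge1$, and $\Psi$ serves every uniform distribution on $4M^2$ strings, then $M=\Omega(\log^*n)$.*

(c) *Label each real $x$ by $\lfloor x\rfloor\bmod2$. If $\Psi$ serves every finitely supported distribution that gives mass $1/(2k)$ to each interval $[j,j+1)$, $0\le j<2k$, then $\log m!+r\le2k\log(M+1)+1$.*

The samples in (c) have exactly $k$ ascents with high probability once $M$ is large compared with $k\log k$.

*Proof.* (a) At most $(M+1)^k$ outputs are possible, and they must include at least three quarters of $k^m2^r$ equally likely values.

(b) Color each $M$-set by the first of the $r$ bits output by $\Psi$. By Erdős and Rado (1952), a monochromatic set of size $4M^2$ exists once $|Z|$ exceeds a tower of twos of height $O(M)$. A sample from the uniform distribution on that set has a repetition with probability at most $\frac18$. So the bit takes one value with probability at least $\frac78$, and $\Psi$ does not serve this distribution.

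(c) The *pattern* of an output consists of its $r$ bits and the permutation that stably sorts its $m$ examples. Color each set $y_1<\dots<y_M$ in $[0,1)$ by the function that sends $(j_1,\dots,j_M)\in\{0,\dots,2k-1\}^M$ to the pattern of $\Psi$ on the labeled points $j_i+y_i$. There are finitely many colors, so there is an infinite monochromatic set. Choose in it finite sets $Y_0<\dots<Y_{2k-1}$ of a common size, and let $P$ be uniform on $\bigcup_j(j+Y_j)$.

For a sample from $P$ without repetitions, the pattern depends only on how many points fall in each interval. It therefore takes at most $(M+1)^{2k}$ values. As the sets $Y_j$ grow, the probability of a repetition tends to zero, while the pattern under $P^m\times\mathcal U_r$ tends to the uniform distribution on $m!\,2^r$ values. Hence $(M+1)^{2k}\ge\frac34m!\,2^r$. ■

## 4. LEARNABILITY AND FINDING CONSISTENT HYPOTHESES WITH FEW COINS

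In this section the domain is Boolean and representations are binary strings.

**DEFINITION 4.1.** A *hypothesis finder* for $\mathbf C$ by $\mathbf H$ is a randomized algorithm that takes an integer $s$ and a set $U$ of $k\ge1$ distinct examples of some $c\in C_n$. It runs in time polynomial in $k,n,s$ and always outputs a representation of a member of $H_n$. If $c\in C_{n,s}$, the output is consistent with $U$ with probability at least $\frac12$. The finder is *thrifty* if it uses at most $c_1k\log(2kns)$ coins, for some constant $c_1\ge1$.

**LEMMA 4.1.** *If $(\mathbf C,\mathbf H)\in$ **multiset**(det), then there is a thrifty hypothesis finder for $\mathbf C$ by $\mathbf H$.*

*Proof.* As in Pitt and Valiant (1988), we run the learner on the uniform distribution on $U$, but we generate only the multiplicities. Let $M$ be its polynomial sample bound for $\varepsilon=1/(2k)$ and $\delta=\frac14$. Given $\nu_1,\dots,\nu_{i-1}$, the multiplicity $\nu_i$ of the $i$th example is binomial with $M-\nu_1-\dots-\nu_{i-1}$ trials and success probability $1/(k-i+1)$. Its distribution function can be computed exactly in polynomial time. Generate $\nu_i$ by comparing this function with a random fraction of $q=\lceil\log(4k(M+1))\rceil$ bits.

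The resulting multiset is within distance $k(M+1)2^{-q}\le\frac14$ of a true sample. So with probability at least $\frac12$ the hypothesis has error at most $1/(2k)$, and it is then consistent with $U$. At most $kq=O(k\log(2kns))$ coins are used. ■

**LEMMA 4.2.** *If $\mathbf C$ is polynomially learnable by $\mathbf H$ and there is a thrifty hypothesis finder, then $(\mathbf C,\mathbf H)\in$ **multiset**(det).*

*Proof.* If the sample has many distinct examples, we shuffle it. If it has few, any hypothesis that fits the frequent examples is accurate, and their multiplicities supply enough coins to find one.

Let $A$ be a randomized learner for sequences and $\Phi$ a thrifty finder. As in Lemma 3.6 of Haussler *et al.*, we derive from the sample size an integer $t$ that serves as a guessed bound on all parameters. The following quantities are functions of $t$.

* Let $m,r$ be polynomials such that, for $n,s\le t$, algorithm $A$ on $m$ examples uses at most $r$ coins and has error at most $1/t$ with probability at least $1-1/(4t)$.
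* Let $\kappa$ be a positive integer-valued polynomial such that the shuffler of Theorem 3.1(a), with parameters $m,r$ and $L=t$, on strings of at most $t+1$ bits, declines only if there are fewer than $\kappa$ distinct elements.
* Let $q=\lceil c_1\log(2\kappa t^2)\rceil$ and $Q=4^q$. For $n\le t$ and $|U|=k\le\kappa$, the call $\Phi(t,U)$ uses at most $kq$ coins. Let the polynomial $\Lambda$ bound the length of its output. Note that $Q$ is polynomially bounded in $t$.
* Let $\tau=1/(4\kappa t)$ and $\gamma=\tau/(4\kappa)$.

Choose an increasing polynomial $M_0(t)\ge t$ such that for all $M\ge M_0(t)$,
$$2(2^t+2^{\Lambda+1})e^{-2\gamma^2M}\le\frac1{4t},\qquad Q^\kappa e^{-8\tau^2M/Q^2}\le\frac1{4t}.\tag{2}$$

Given a multiset $S$ of size $M$, the new algorithm takes the largest $t$ with $M_0(t)\le M$. If there is none, or if $t<\max(n,\log(2M))$, it runs $A$ on the sorted list with all coins zero. Otherwise it proceeds as follows.

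1. Run the shuffler. If it does not decline, run $A$ on the resulting examples and coins, and output the hypothesis of $A$.

2. If it declines, consider each $\theta\in[M]$ for which the set $U_\theta$ of examples of multiplicity at least $\theta$ is nonempty. Let $\nu_1,\dots,\nu_k$ be their multiplicities, with the examples in sorted order. For each $y\in\mathbf Z_Q$, read the $2kq$ bits of $(\nu_1\bmod Q,\dots,\nu_{k-1}\bmod Q,y)$ as two vectors $\alpha,\beta\in GF(2^q)^k$. Run $\Phi(t,U_\theta)$ with coins $\alpha+\xi\beta$ for every $\xi\in GF(2^q)$. Among all hypotheses obtained, output the first that makes the fewest mistakes on $S$.

The field has polynomial size and can be constructed by exhaustive search. So the algorithm is deterministic, runs in polynomial time, and always outputs a representation in $\mathbf H$.

Choose a constant $t_0\ge4$ such that $t\ge\log(2M_0(t+1))$ for all $t\ge t_0$. Suppose that $M\ge M_0(\lceil\max(t_0,n,s,1/\varepsilon,2/\delta)\rceil)$. Then the chosen $t$ is at least this maximum, and step 1 is reached. Fix a target in $C_{n,s}$ and a distribution $D$. By (1), the probability that step 1 outputs a hypothesis of error greater than $1/t$ is at most $1/(4t)+2^{-t}\le1/(2t)$.

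Let $G$ be the event that both of the following hold:

* the frequency in $S$ of every point is within $\gamma$ of its probability;
* every hypothesis in $H_n$ with a representation of length at most $\Lambda$ has its fraction of mistakes on $S$ within $\gamma$ of its error.

By Hoeffding's inequality and (2), $G$ fails with probability at most $1/(4t)$. If at least $\kappa$ points have probability at least $\tau$, then on $G$ all of them occur in $S$, and step 2 is not reached. So assume that fewer than $\kappa$ points do.

Divide $[\tau,2\tau]$ into $\kappa$ intervals of length $4\gamma$. The interior of one of them contains no value $D(x)$. Let $\mu$ be its midpoint, and let $W$ be the set of labeled points with $D(x)>\mu$. This set has fewer than $\kappa$ elements and does not depend on $S$.

Suppose that $G$ holds and step 2 is reached. Then $W=U_\theta$ for $\theta=\lfloor\mu M\rfloor+1$. The examples outside $W$ have total frequency at most $\kappa\mu\le1/(2t)$, so in particular $W$ is nonempty. If any run of $\Phi(t,W)$ is consistent with $W$, then the output makes mistakes on at most a fraction $1/(2t)$ of $S$. Its error is then at most $1/(2t)+\gamma\le1/t$.

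It remains to bound, for nonempty $W$, the probability that all these runs fail. Their coins are defined by the multiplicities of $W$ for every $S$, so we can bound this probability without any conditioning. Take $y$ uniformly at random. By Lemma 2.1 and (2), $(\alpha,\beta)$ is within distance $1/(4t)$ of uniform. For uniform $(\alpha,\beta)$, the $2^q$ strings $\alpha+\xi\beta$ are uniform and pairwise independent (Chor and Goldreich, 1989). By Chebyshev's inequality they all fail with probability at most $2^{-q}\le1/(4t)$. Trying every $y$ can only reduce the chance of failure.

In total, the error exceeds $1/t\le\varepsilon$ with probability at most $5/(4t)\le\delta$. ■

**THEOREM 4.1.** *Over the Boolean domain, $(\mathbf C,\mathbf H)\in$ **multiset**(det) if and only if $\mathbf C$ is polynomially learnable by $\mathbf H$ and there is a thrifty hypothesis finder for $\mathbf C$ by $\mathbf H$.*

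*Proof.* Combine Lemmas 4.1 and 4.2. ■

No bound on the Vapnik–Chervonenkis dimension of $\mathbf H$ is assumed, so the finder may simply memorize its input.

**COROLLARY 4.1.** *Suppose that a representation in $\mathbf H$ of any set of points can be computed from a list of them in deterministic polynomial time. Then every class that is polynomially learnable by $\mathbf H$ is learnable by $\mathbf H$ deterministically from multisets.*

*Proof.* The finder that outputs the set of positive examples uses no coins. ■

This covers DNF formulas, decision trees, deterministic finite automata, formulas, and circuits. For sequences, Haussler *et al.* needed only the singletons and trivial concepts of **regular**$_2$. We now show that the sufficiency of that condition for multisets is equivalent to general derandomization.

The classes $\mathrm{prBPP}$ and $\mathrm{prP}$ are the promise versions of BPP and P. If they are equal, the acceptance probability of a circuit can be approximated to within $\eta$ deterministically in time polynomial in its size and $1/\eta$. Conversely, they are equal if a deterministic polynomial-time algorithm distinguishes circuits that accept at least half their inputs from circuits that accept none (Buhrman and Fortnow, 1999).

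Encode circuits as nonempty binary strings $\varphi$ in a standard way, so that $\varphi$ has at most $|\varphi|$ inputs. Let $C_n^*$ consist of $\emptyset$, $X_n$, the singletons, and the pairs $\{\varphi0,\varphi1\}$ for which $\varphi\in\{0,1\}^{n-1}$ accepts at least half its inputs. Such a pair is represented by $\varphi$ together with any input that $\varphi$ accepts. The other concepts have their evident representations, and every concept has size $n$. The pair $(\mathbf C^*,\mathbf C^*)$ satisfies **regular**$_2$.

**THEOREM 4.2.** *The following are equivalent.*

(a) $\mathrm{prBPP}=\mathrm{prP}$.

(b) **multiset**(*det*) = **multiset**(*rand*) *over the Boolean domain.*

(c) $(\mathbf C^*,\mathbf C^*)\in$ **multiset**(*det*).

*Proof.* (a) ⇒ (b). Applied to a randomized learner, the construction of Lemma 4.1 gives a finder that uses some polynomial number $R\ge1$ of coins. Whether its output is consistent is decided by a polynomial-size circuit in the coins. Following Goldreich (2011), fix the coins one at a time. At each step, estimate both conditional success probabilities to within $1/(8R)$ and choose the larger estimate. Each step loses at most $1/(4R)$. If the target has size at most $s$, the final success probability is at least $\frac14$, and hence is 1. This gives a finder with no coins, and Theorem 4.1 applies.

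(b) ⇒ (c). We give a randomized learner for $\mathbf C^*$. Given $M$ examples, output $\emptyset$, $X_n$, or a singleton if one of these is consistent. Otherwise the positive points are $\varphi0$ and $\varphi1$, where $\varphi$ accepts at least half its inputs. Try $M$ random inputs, and output the pair if one is accepted and $\emptyset$ if none is. The output is consistent with probability at least $1-2^{-M}$. Since $|C_n^*|\le2^{n+2}$, the probability that some concept of error greater than $\varepsilon$ is consistent is at most $2^{n+2}e^{-\varepsilon M}$. So $(\mathbf C^*,\mathbf C^*)\in$ **multiset**(*rand*).

(c) ⇒ (a). Given a circuit $\varphi$, put $n=|\varphi|+1$ and choose $x\in X_n\setminus\{\varphi0,\varphi1\}$. Let $M$ be the sample bound of the deterministic learner for $\varepsilon=\frac14$, $\delta=\frac12$, and $s=n$. There are at most $(M+1)^2$ multisets of size $M$ formed from
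$$\langle\varphi0,1\rangle,\qquad\langle\varphi1,1\rangle,\qquad\langle x,0\rangle .$$
Run the learner on all of them, stopping each run at its polynomial time bound. Accept if some output exhibits an input accepted by $\varphi$.

A circuit that accepts nothing is rejected. Suppose that $\varphi$ accepts at least half its inputs. Then $\{\varphi0,\varphi1\}$ is a legal target. For the uniform distribution on the three points, some multiset must yield a hypothesis of error at most $\frac14$. That hypothesis is correct on all three points, so it is $\{\varphi0,\varphi1\}$, and its representation exhibits an accepted input. ■

The pair $(\mathbf C^*,\mathbf C^*)$ lies in **sequence**(*det*) unconditionally. Thus a deterministic learner for this class needs the order of its examples exactly if $\mathrm{prBPP}\ne\mathrm{prP}$.

## 5. UNORDERED SAMPLES AND PREDICTION

We now drop the restriction on the form of the hypothesis and allow real domains again. By Theorem 3.2(c), a sample may then consist of distinct points and still be impossible to shuffle. However, a sample on which the shuffler of Theorem 3.1(b) declines has few label changes, and in that case prediction is easy.

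We allow arbitrary labels. For a distribution $P$ on $X_n\times\{0,1\}$, let $\mathrm{er}_P(h)$ be the probability that $h$ misclassifies a random example.

**THEOREM 5.1.** *There is an absolute constant $c_2$ for which the following holds. Let $A$ be an algorithm that maps $m\ge1$ examples and $r$ coins to a Borel hypothesis, let $0<\varepsilon,\delta\le\frac12$, and let*
$$M\ge c_2\,\frac{m+r}{\varepsilon^2}\log^3\frac{m+r}{\varepsilon\delta}.$$
*There is a deterministic algorithm $B$ on multisets of size $M$ such that, for every distribution $P$ on $X_n\times\{0,1\}$ and every $\theta$,*
$$\Pr[\mathrm{er}_P(B)>\theta+\varepsilon]\le\Pr[\mathrm{er}_P(A)>\theta]+\delta .$$
*Algorithm $B$ runs in polynomial time apart from at most one call to $A$. It outputs either the hypothesis of $A$ or a finite union of lexicographic intervals.*

*Proof.* Put $L=\lceil\log(2M/\delta)\rceil$ and $K=\lceil c_0L(mL+r)\rceil$. Algorithm $B$ runs the shuffler of Theorem 3.1(b) and passes its output, if any, to $A$. By (1), this produces a hypothesis of error greater than $\theta$ with probability at most $\Pr[\mathrm{er}_P(A)>\theta]+\delta/2$.

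If the shuffler declines, $B$ gives each distinct sample point its most frequent label, breaking ties toward 0. These labels, in sorted order, form a subsequence of the labels of the sorted sample. The sample has fewer than $K$ ascents, so the subsequence has at most $K$ maximal runs of ones. Algorithm $B$ outputs the union $h$ of the closed intervals spanned by these runs. No subset of $X_n$ makes fewer mistakes on the sample than $h$.

We may assume that some fixed hypothesis $h^*$ has error at most $\theta$, since otherwise the claimed bound exceeds 1. By Hoeffding's inequality, $h^*$ errs on more than a fraction $\theta+\varepsilon/2$ of the sample with probability at most $e^{-\varepsilon^2M/2}$.

Unions of at most $K$ intervals classify $2M$ points in at most $(2M+1)^{2K}$ ways. By the uniform convergence theorem of Vapnik and Chervonenkis (1971), the probability that some such union has true and observed errors differing by more than $\varepsilon/2$ is at most $4(2M+1)^{2K}e^{-\varepsilon^2M/32}$.

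If the shuffler declines and neither of these two events occurs, then $\mathrm{er}_P(h)\le\theta+\varepsilon$. Since $K\log(2M+1)=O((m+r)L^3)$, the two events have total probability at most $\delta/2$ when $c_2$ is large enough. ■

The comparison holds for each $P$ separately. It therefore applies to agnostic learning, to learning with label noise, and to algorithms that work only for a fixed distribution. In the noise-free case it strengthens Theorem 5.1 of Haussler *et al.*, which states that $\mathbf C$ is polynomially predictable exactly when it is polynomially learnable by some polynomially evaluatable hypothesis space.

**COROLLARY 5.1.** *On every domain, and in either cost model, $\mathbf C$ is polynomially predictable if and only if $(\mathbf C,\mathbf H)\in$ **multiset**(det) for some polynomially evaluatable $\mathbf H$. In that case $\mathbf C$ has a deterministic polynomial prediction algorithm that is invariant under permutations of its examples.*

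*Proof.* Sufficiency follows from the theorem just quoted. For necessity, that theorem gives a learner $A$ with a polynomially evaluatable hypothesis space. Let $\mathbf H$ be this space together with the finite unions of lexicographic intervals, represented by their endpoints.

Define $m(t)$ and $r(t)$ as in Lemma 4.2. Given $M$ examples, take the largest $t\ge\max(n,2)$ for which Theorem 5.1 applies with $\varepsilon=\delta=1/t$, and run the corresponding algorithm $B$. Output the empty set if there is no such $t$. When $t\ge s$, the error is at most $2/t$ with probability at least $1-2/t$. The sample size needed to reach a given $t$ is polynomial in $t$, so $(\mathbf C,\mathbf H)\in$ **multiset**(*det*). Sorting the examples and evaluating the resulting hypothesis gives a prediction algorithm that errs with probability at most $4/t$. ■

Theorem 4.1 is proved only for the Boolean domain. For real domains, the same argument as in Corollary 5.1 covers any prescribed hypothesis space in which unions of lexicographic intervals can be written efficiently. We do not know an exact characterization for other real hypothesis spaces.
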